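# Recovering Annotator Confusion From a Single Trace Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier trained on labels from several fallible annotators must separate their mistakes from its own. Tanno et al. (2019) showed that minimizing the trace of the estimated confusion matrices achieves this, provided that the model fits exactly and the average true and estimated matrices are diagonally dominant. We prove their theorem at full strength with one identity and one sign check. The identity says that the excess trace is a misclassification cost in which every error of the classifier has a positive price. It is the exact form of an inequality of Sukhbaatar et al. (2015), and it removes both the single-annotator lemma and the separate uniqueness argument from the existing proof. It also yields a sharp error bound for every annotator.

## 1. Introduction

Training labels are often collected from people who differ in expertise and in the mistakes they tend to make. Following Dawid and Skene [1], each annotator is commonly described by a confusion matrix (CM). When these matrices are learned together with a classifier, fitting the data does not determine them, since any observed error can be attributed either to the classifier or to the annotator. Tanno et al. [2] resolve the ambiguity by preferring the CMs of least trace. Their main result (Theorem 1 of [2]) states that this choice recovers the CM of every annotator.

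Earlier work establishes this in two parts: (1) *minimality* of the true CMs and (2) *uniqueness* of the minimizer. For one annotator, Sukhbaatar et al. [3, Sec. 3.2] prove minimality by a one-line inequality and assert uniqueness without argument. Tanno et al. add an analysis of the equality case and then transfer the result to several annotators. Theirs is the simplest previous proof of the full theorem known to us.

In this paper, we compute the difference of the two traces exactly. It is visibly positive for every wrong solution, which settles both parts at once for any number of annotators. The underlying algebraic step, expanding a diagonal entry against a column that sums to one, is due to [3]. Our contribution is to use it so that no further stage is needed.

**Other Related Works.** Zhang et al. [4] prove a pixel-wise variant for segmentation, with uniqueness only in the column of the correct class. Under different hypotheses, label noise can also be identified by total variation regularization [5] or by methods from nonnegative matrix factorization [6]. Writing a performance gap as a sum of margins weighted by error probabilities is a classical device, familiar from the proof that the Bayes classifier is optimal [7, Ch. 2]. Our identity has this form. None of the cited results is assumed below.

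## 2. Methods

We first recall the model and the optimization problem of [2], and then give the proof.

### 2.1. Noisy Observation Model

There are $L$ classes and $R$ annotators. A *CM* is an $L\times L$ matrix with nonnegative entries whose columns sum to one. Its $(j,i)$ entry is the probability of reporting class $j$ when the true class is $i$. As in [2], a matrix $\mathbf M=(m_{ij})$ is *diagonally dominant* if $m_{ii}>m_{ij}$ whenever $j\ne i$.

Annotator $r$ has true CM $\mathbf A^{(r)}$ and estimated CM $\hat{\mathbf A}^{(r)}$. The classifier has CM $\mathbf P=(p_{ji})$. The averages over annotators are

$$
\mathbf A^*=\frac1R\sum_{r=1}^R\mathbf A^{(r)},\qquad
\hat{\mathbf A}^*=\frac1R\sum_{r=1}^R\hat{\mathbf A}^{(r)}=(\hat a_{ij}).
$$

### 2.2. Joint Estimation of Confusion and True Labels

A tuple of CMs $(\hat{\mathbf A}^{(1)},\dots,\hat{\mathbf A}^{(R)},\mathbf P)$ is *feasible* if $\hat{\mathbf A}^*$ is diagonally dominant and the model reproduces every annotator:

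$$
\hat{\mathbf A}^{(r)}\mathbf P=\mathbf A^{(r)},\qquad r=1,\dots,R. \tag{1}
$$

These are exactly the conditions placed on the estimates in Theorem 1 of [2]. The regularizer is a positive multiple of $\operatorname{tr}(\hat{\mathbf A}^*)$.

### 2.3. Recovery by Trace Regularization

**Theorem 1 (Multiple Annotators; Tanno et al. [2]).** *If $\mathbf A^*$ is diagonally dominant, then the true tuple $(\mathbf A^{(1)},\dots,\mathbf A^{(R)},\mathbf I)$ is the unique minimizer of $\operatorname{tr}(\hat{\mathbf A}^*)$ among feasible tuples.*

*Proof.* The true tuple is feasible, and by (1) any other feasible tuple has $\mathbf P\ne\mathbf I$. For such a tuple, averaging (1) gives $\mathbf A^*=\hat{\mathbf A}^*\mathbf P$. Since $\sum_j p_{ji}=1$,

$$
\operatorname{tr}(\hat{\mathbf A}^*)-\operatorname{tr}(\mathbf A^*)
=\sum_i\Big(\hat a_{ii}-\sum_j\hat a_{ij}\,p_{ji}\Big)
=\sum_{i\ne j}(\hat a_{ii}-\hat a_{ij})\,p_{ji}. \tag{2}
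$$

This is positive, because every coefficient $\hat a_{ii}-\hat a_{ij}$ is positive and a CM other than $\mathbf I$ has a positive off-diagonal entry. $\square$

Eq. (2) also explains the regularizer. The classifier mistakes class $i$ for class $j$ with probability $p_{ji}$, and the trace charges it $\hat a_{ii}-\hat a_{ij}$ for doing so. Thus the trace penalizes errors against the true labels, although those labels are never observed.

The theorem is now proved, and nothing below is needed for it. We record one further consequence of the identity.

**Corollary 2 (Error Bound).** *Let $L\ge2$. For a feasible tuple, put $\Delta=\operatorname{tr}(\hat{\mathbf A}^*)-\operatorname{tr}(\mathbf A^*)$ and $\gamma=\min_{i\ne j}(\hat a_{ii}-\hat a_{ij})>0$. Then*

$$
\sum_{i\ne j}p_{ji}\le\frac{\Delta}{\gamma}
\qquad\text{and}\qquad
\big\|\hat{\mathbf A}^{(r)}-\mathbf A^{(r)}\big\|_1\le\frac{2\Delta}{\gamma}\quad\text{for every } r,
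$$

*where $\|\cdot\|_1$ is the sum of the absolute values of all entries.*

*Proof.* Eq. (2) holds for every feasible tuple and gives the first bound. Let $\mathbf c_1,\dots,\mathbf c_L$ be the columns of $\hat{\mathbf A}^{(r)}$. By (1), column $i$ of $\hat{\mathbf A}^{(r)}-\mathbf A^{(r)}$ is $\sum_{j\ne i}(\mathbf c_i-\mathbf c_j)p_{ji}$. Since $\|\mathbf c_i-\mathbf c_j\|_1\le2$, summing over $i$ and applying the first bound gives the second. $\square$

Both bounds are attained when $R=1$, $\hat{\mathbf A}^{(1)}=\mathbf I$ and $\mathbf P=\mathbf A^{(1)}$.

## 3. Comparison and Examples

We now examine (1) which steps of the earlier proof have been removed and (2) whether the remaining sign condition can be weakened.

### 3.1. Comparing with the Earlier Proof

Both proofs average eq. (1), and both use the fact that $\mathbf P=\mathbf I$ determines all the estimates. The other steps compare as follows.

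| Step in [2] | In Sec. 2.3 |
|---|---|
| Bound each true diagonal entry by its estimate, and sum the bounds | Replaced by identity (2) |
| Deduce that equal traces force equal diagonals | Not needed |
| Return to the product formula to deduce $\mathbf P=\mathbf I$ from equal diagonals | Replaced by reading the sign of (2) |
| State these steps as a single-annotator lemma, and apply it with its equality case to the averages | Not needed |

In [2], the third step is justified by citing nonnegativity and the product formula. It also relies on strict dominance, which is a hypothesis there but whose use is left to the reader. In our proof that use is the sign check itself.

### 3.2. Role of Strict Dominance

Take one annotator and three classes, with

$$
\hat{\mathbf A}=\frac12\begin{pmatrix}1&1&0\\0&1&1\\1&0&1\end{pmatrix},\qquad
\mathbf P=\hat{\mathbf A}^{\top},\qquad
\mathbf A=\hat{\mathbf A}\mathbf P=\frac14\begin{pmatrix}2&1&1\\1&2&1\\1&1&2\end{pmatrix}.
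$$

All three matrices are CMs. The true matrix $\mathbf A$ is diagonally dominant, while the estimate satisfies only $\hat a_{ii}\ge\hat a_{ij}$. The two have the same diagonal, yet $\hat{\mathbf A}\ne\mathbf A$ and the classifier is wrong half of the time. Eq. (2) shows why: every error this classifier makes has price zero. So strict dominance of the estimate cannot be relaxed to weak dominance in Theorem 1.

## 4. Discussion and Conclusion

We have derived the recovery theorem of Tanno et al. from a single identity, with the original hypotheses and conclusion. The earlier proof was already short and rests on the same elementary fact about weighted averages, so the simplification is one of structure: there is no auxiliary lemma and no equality case to analyze. Keeping the exact remainder also turns uniqueness into a quantitative bound.

Like the original theorem, our results concern exact fits at the level of population CMs. They do not show that gradient descent on a finite sample reaches such a fit or keeps the estimate diagonally dominant.
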